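\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\LOO}{\mathcal O}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
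\numberwithin{equation}{section}
\title{Oracle--Regret Tradeoffs for Projection-Free\\ Online Convex Optimization in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how the dimension $d$ affects online convex optimization with a linear optimization oracle. For convex $G$-Lipschitz losses, diameter at most $D$, and $B$ calls per round, the minimax regret is $GD(\sqrt T+\min\{T^{3/4}B^{-1/4},d^{3/2}/B\})$, up to universal constants and a factor $\log^{5/2}d$ on the term $d^{3/2}/B$. One call per round therefore gives the regret of projected gradient descent on every convex body, plus a term independent of the horizon. Over the whole horizon, $O(d^3\log T)$ calls suffice for regret $O(GD\sqrt T)$ and $\Omega(d^2\log(T/d))$ calls are necessary. In each fixed dimension the required total budget is thus $\Theta(\log T)$, compared with $\Theta(T^2)$ uniformly over dimensions. Both results follow from a theorem for simultaneous total and per-round budgets, which contains the dimension-free tradeoff of Aggarwal (2026) as its high-dimensional case. The upper bounds are deterministic and hold for adaptive losses. The lower bounds hold for randomized learners and oblivious losses.
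\end{abstract}

\section{Introduction}\label{sec:intro}
A projection-free learner accesses its feasible set only by minimizing linear functions over it. With projections, regret $O(GD\sqrt T)$ is attainable \citep{zinkevich2003}. With one linear minimization per round, online Frank--Wolfe attains $O(GDT^{3/4})$ \citep{hazan2012}. Three recent papers show that this loss cannot be avoided uniformly over dimensions \citep{aggarwal2026,sinha2026,weibel2026}. In particular, for $Q$ calls in total and $B$ calls per round, \citet{aggarwal2026} proves that the dimension-free minimax regret has order
\begin{equation}\label{eq:psi}
 GD\,\Psi(T,q),\qquad \Psi(T,q)=\max\{\sqrt T,\,Tq^{-1/4}\},\qquad q=1+\min\{Q,BT\}.
\end{equation}

The hard bodies in all three papers have dimension growing with the number of calls. Their bounds consequently leave open what happens when a learner runs for a long time on a body of given dimension, a question raised by \citet{sinha2026}. Does the price of the oracle multiply $\sqrt T$, or is it paid once? Must the number of calls grow polynomially with the horizon?

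We answer these questions in the model of \citet{aggarwal2026}. Write $\cR_d(T,Q,B)$ for the minimax regret in $\R^d$, $d\ge2$, divided by $GD$. Under a per-round cap alone, we prove
\begin{equation}\label{eq:intro}
 \cR_d(T,BT,B)=\widetilde\Theta\!\left(\sqrt T+\min\left\{\frac{T^{3/4}}{B^{1/4}},\ \frac{d^{3/2}}{B}\right\}\right),
\end{equation}
where the only nonconstant factor hidden is $\log^{5/2}d$, on the term $d^{3/2}/B$. Under a total budget, the fourth-root law \eqref{eq:psi} holds up to $q=d^2$ and fails shortly afterward. Beyond $q\asymp d^3$, the oracle-dependent part of the regret decreases exponentially in $q$. In fixed dimension, $\Theta(\log T)$ calls over the entire horizon are necessary and sufficient for regret $O(GD\sqrt T)$.

\paragraph{Technical novelty: movement pays for oracle calls.}
A learner needs new replies only when its target approaches the boundary of the known hull. We take the target to be the mean of an exponential-weights distribution, and between updates we respond to the accumulated gradient four times as strongly as that mean would. Whenever the gradient becomes large enough to force an update, this overreaction has lowered a potential by a definite amount. The potential has range $O(d\log T)$, so the number of updates is logarithmic in $T$ for every loss sequence. A second potential, a weighted volume of the dual of the known hull, charges every oracle call to a decrease of the first potential or to its own bounded range.

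\paragraph{Technical novelty: replies with a bounded lifetime.}
The lower bound of \citet{aggarwal2026} uses fresh coordinates in each phase. We keep its shared simplex, which forces a good action to mix order $d$ useful replies, but we reuse coordinates at geometrically decreasing scales. Each phase reveals one bit of the comparator. Harmonic weights on the revealed bits make every reply useful for only a constant number of phases in expectation. With $h$ scales there are order $dh$ phases, and the learner needs order $d^2h$ calls.

\paragraph{Achievability under a strict cap.}
The calls of our total-budget learner may arrive in long batches. While it waits for a batch, a second copy with half the budget plays in its place, a third copy covers for the second, and so on. This cascade enforces the per-round cap at an additive cost that matches the lower bound up to logarithmic factors in $d$.

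\paragraph{Contributions.}
\begin{enumerate}
\item Theorem~\ref{thm:main} gives dimension-dependent upper and lower bounds under simultaneous budgets. Propositions~\ref{prop:cone} and~\ref{prop:cascade} give the learner, and Proposition~\ref{prop:lower} gives the hard instance.
\item Corollary~\ref{cor:strict} proves \eqref{eq:intro} for all $d\ge2$, $T$, and $B$.
\item Corollary~\ref{cor:total} places the total budget for $\sqrt T$ regret between orders $d^2\log(T/d)$ and $d^3\log T$. The dependence on $T$ is sharp, while a factor $d$ remains open.
\item Corollary~\ref{cor:critical} recovers \eqref{eq:psi} and shows that its oracle-dependent term requires dimension $\sqrt q$, up to a logarithmic factor.
\end{enumerate}

\section{Related work}\label{sec:related}
\paragraph{Total oracle budgets.}
The closest result is the tradeoff \eqref{eq:psi}, whose lower bound uses dimension $O(\sqrt q\log q)$ and whose upper bound builds on the blocked approximate projections of \citet{garber2022}. In finite dimension, cutting-plane methods simulate stronger oracles with nearly linearly many calls \citep{lee2018}. Online algorithms of this type use a number of calls \emph{per round} that is polylogarithmic in $T$ \citep{garber2017,hazan2018}. Lazy algorithms save calls against oblivious losses by changing their action rarely \citep{kalai2005,sherman2021}. Regret $O(\sqrt T)$ requires $\Omega(\sqrt T)$ changes \citep[see][]{sherman2021}, so a method that calls the oracle at each change cannot have a logarithmic budget. Our learner may change its action in every round, but it almost always does so within the hull of old replies.

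\paragraph{Strict per-round budgets.}
For linear losses, \citet{sinha2026} proves the lower bound $\Omega(T^{3/4}B^{-1/4})$ for deterministic learners in dimension about $2BT$. \citet{weibel2026} prove it for randomized learners in dimension of order $(BT)^{7/2}$ and give a matching Frank--Wolfe method. In low dimension, a routine combination of blocking and cutting-plane projections gives $\widetilde O(\sqrt{dT})$ with one call per round. This beats $T^{3/4}$ for $d\ll\sqrt T$, and \eqref{eq:intro} improves it to $\sqrt T+\widetilde O(d^{3/2})$ on that range.

\paragraph{Loss regularity and constraint information.}
Perturbed-leader methods obtain $O(d^{1/4}\sqrt T)$ for linear losses \citep{kalai2005,abernethy2014} and $O(\sqrt d\,T^{2/3})$ for losses of fixed smoothness \citep{hazan2020}. Regret of order $\sqrt T$ is also known for polytopes, with geometry-dependent constants \citep{garber2016}, and under separation access \citep{mhammedi2025}. Our bounds require no smoothness and do not depend on the shape of the body or on the radius of the supplied ball.

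\paragraph{Lower-bound mechanism and proof ingredients.}
The feasibility lemma and the use of phases coupled to one simplex are due to \citet{aggarwal2026}, and the underlying sparsity estimate goes back to \citet{jaggi2013} and \citet{lan2013}. Our upper bound uses the conic form of regret minimization \citep{abernethy2011} and two log-Laplace transforms. The first is a Gaussian-weighted version of the transform behind continuous exponential weights and the entropic barrier \citep{bubeck2015}. The second is the characteristic function of a cone, which defines the universal barrier \citep{nesterov1994,guler1996}. Cutting near a centroid is a classical device \citep{grunbaum1960,bertsimas2004}. What we add is the overreaction that bounds the number of updates, the coupling of the two potentials, the cascade, and the multiscale lower bound. Table~\ref{tab:comparison} compares the resulting guarantees.

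\begin{table}[tbp]
\centering\small
\caption{Regret divided by $GD$ with an exact linear optimization oracle.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.22\linewidth}>{\raggedright\arraybackslash}p{.35\linewidth}>{\raggedright\arraybackslash}p{.17\linewidth}>{\raggedright\arraybackslash}p{.21\linewidth}@{}}
\toprule
\textbf{Work}&\textbf{Regret / $GD$}&\textbf{Oracle calls}&\textbf{Losses; dimension}\\
\midrule
\multicolumn{4}{@{}l}{\textit{Previous bounds}}\\
\citet{aggarwal2026}&$\Theta(\Psi(T,q))$&Joint&Convex; worst $d$\\
\citet{weibel2026}&$\Theta(\Psi(T,BT))$&$B$ per round&Linear; worst $d$\\
\citet{abernethy2014}&$O(d^{1/4}\sqrt T)$&One per round&Linear; every $d$\\
\citet{hazan2020}&$O(\sqrt d\,T^{2/3})$&$T$ total&Smooth; every $d$\\
\midrule
\multicolumn{4}{@{}l}{\textit{This paper}}\\
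Corollary~\ref{cor:strict}&$\widetilde\Theta(\sqrt T+\min\{T^{3/4}B^{-1/4},d^{3/2}/B\})$&$B$ per round&Convex; every $d\ge2$\\
Corollary~\ref{cor:total}&$O(\sqrt T)$&$O(d^3\log T)$ total&Convex; every $d\ge2$\\
Corollary~\ref{cor:critical}&$\Theta(\Psi(T,q))$&Joint&Convex; $d\ge\sqrt q$\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and preliminaries}\label{sec:model}
\subsection{Online protocol and oracle access}
The feasible set is an unknown compact convex $K\subset\R^d$ of diameter at most $D$. The learner knows $d,T,G,D$, its budgets, and a ball $K_0\subseteq K$ of positive radius. It may query a fixed measurable oracle $\LOO_K$, which maps $\theta\in\R^d$ to a minimizer of $\ip\theta\cdot$ over $K$. In round $t$ it plays $x_t$ and then sees a convex $G$-Lipschitz function $f_t:\R^d\to\R$. Its regret is
\[
 \Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u).
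\]

\begin{definition}[Admissibility]
A measurable, possibly randomized learner is admissible for $(Q,B)$ if, on every instance consistent with its input, it almost surely plays in $K$, makes at most $Q$ calls in total, and makes at most $B$ calls in each round. A round's calls may precede its action or follow its feedback, and preprocessing counts toward round one. The value $B=\infty$ means that there is no per-round cap.
\end{definition}

As in \citet{aggarwal2026}, only oracle calls are charged. Our learner uses this freedom to compute moments of explicit log-concave distributions exactly, and we make no claim about its running time. From each loss it needs one subgradient.

\subsection{Minimax regret and elementary inequalities}
Let $GD\,\cR_d(T,Q,B)$ be the infimum over admissible learners of the worst-case expected regret, over balls, bodies, oracles, and oblivious loss sequences in $\R^d$. By scaling, $\cR_d$ does not depend on $G$ or $D$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\norm\cdot$ for the Euclidean norm and $\norm x_M=(x^\top Mx)^{1/2}$.

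We use two results of \citet[Corollary~4.8 and Lemma~4.6]{aggarwal2026}.
\begin{lemma}[Aggarwal]\label{lem:known}
(a) For all $T\ge1$ and $Q\ge0$, some deterministic learner admissible for $(Q,\infty)$ has $\Reg_T\le3GD\,\Psi(T,Q+1)$ on every loss sequence.

(b) Let $K=\conv\mathcal V$ for a finite ordered set $\mathcal V$, and let the oracle return the first minimizer in $\mathcal V$. For every admissible learner and fixed loss sequence, almost surely each action lies in the convex hull of $K_0$ and the replies received before it.
\end{lemma}

Marginals of log-concave densities are log-concave, so the next lemma applies to every standardized linear functional of a log-concave random vector.
\begin{lemma}[Log-concave estimates]\label{lem:lc}
Let $X$ have a log-concave density on $\R$, with mean zero and variance one. Its density is at most one, and
\begin{equation}\label{eq:lc}
 e^{-1}\le\Prob\{X\ge-1/8\}\le e^{-1/4},\qquad
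 \E e^{sX}\le1+s^2\quad(|s|\le1/8).
\end{equation}
\end{lemma}
\begin{proof}
By \citet[Section~5]{lovasz2007}, the density is at most one, each side of zero has probability at least $1/e$, and $\Prob\{|X|>t\}\le e^{1-t}$. Thus $\Prob\{X<-1/8\}\ge1/e-1/8>1-e^{-1/4}$. The tail bound gives $\E|X|^j\le e\,j!$, so $\E e^{sX}\le1+s^2/2+e\sum_{j\ge3}|s|^j\le1+s^2$.
\end{proof}

A Gaussian with identity covariance, conditioned on a convex set with nonempty interior, has covariance at most $I$ \citep{brascamp1976}. Finally, if $\nu$ has mean $m$ and nonsingular covariance $\Sigma$, and $\widetilde\nu\ll\nu$ has mean $\widetilde m$, then
\begin{equation}\label{eq:shift}
 \norm{\widetilde m-m}_{\Sigma^{-1}}^2\le\Var_\nu\!\left(d\widetilde\nu/d\nu\right).
\end{equation}
Indeed, $\ip\theta{\widetilde m-m}$ is the covariance under $\nu$ of $\ip\theta\cdot$ and $d\widetilde\nu/d\nu$, and Cauchy--Schwarz applies.

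\section{Dimension-dependent regret under simultaneous oracle budgets}\label{sec:main}
Each side of the main theorem has a statistical term, a term governed by the total allowance, and a term governed by the per-round cap.

\begin{theorem}[Joint budgets in dimension $d$]\label{thm:main}
Let $d\ge2$, $T\ge1$, and $Q\ge0$ be integers, let $B$ be a positive integer or $\infty$, and put $q=1+\min\{Q,BT\}$. Then
\begin{align}
 \cR_d(T,Q,B)&\le C\left[\sqrt T+T\min\left\{\frac1{q^{1/4}},\frac{(d\log d)^{3/2}}q,e^{-cq/d^3}\right\}
 +\frac{\min\{q^{3/4},d^{3/2}\log^{5/2}d\}}B\right],\label{eq:upper}\\
 \cR_d(T,Q,B)&\ge c\left[\sqrt T+\frac T{q^{1/4}}\,e^{-Cq/d^2}
 +\frac{\min\{q^{3/4},d^{3/2}\}}B\right].\label{eq:lower}
\end{align}
A deterministic learner attains the upper bound on every loss sequence, including adaptively chosen ones.
\end{theorem}

\begin{remark}[The cost of the cap]
Since $q\le2BT$, the last terms are at most $2Tq^{-1/4}$, which is why they do not appear in \eqref{eq:psi}. They represent a start-up cost. The learner needs $d^2/B$ rounds to make its first $d^2$ calls, and it can be forced to lose order $d^{-1/2}$ per round during that time.
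\end{remark}

\subsection{Achievability: two potentials and a cascade}\label{sec:upper}
Normalize $G=D=1$ and place the center of $K_0$ at the origin, so that $\norm u\le1$ on $K$. We first construct a learner for a target average regret $\eps$, then convert the target into a total budget, and finally impose the cap. Set
\begin{equation}\label{eq:parameters}
 n=d+1,\qquad L=\log(e/\eps),\qquad \Lambda=nL,\qquad
 \alpha=\frac{\sqrt\Lambda}{16\eps T},\qquad \rho=\frac1{4096n}.
\end{equation}
Through Proposition~\ref{prop:cone}, assume $T^{-1/2}\le\eps\le1$ and $\eps^2\Lambda\le1$. These conditions give
\begin{equation}\label{eq:alpha}
 \alpha\le1/16,\qquad T\alpha^2\le\Lambda/256.
\end{equation}

\paragraph{Lifting to cones.}
Write vectors in $\R^n$ as $z=(z_0,z')$ with $z'\in\R^d$, and let $e_0=(1,0)$. For compact $S\subseteq K$, define the closed convex cone
\[
 \mathcal C(S)=\{\tau(1,y):\tau\ge0,\ \operatorname{dist}(y,\conv S)\le\eps\},
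\]
and let $\cK=\mathcal C(K)$. The dual of a cone $\cP$ is $\cP^*=\{\theta:\ip\theta z\ge0\text{ for all }z\in\cP\}$. One call $v=\LOO_K(\theta')$ decides whether $\theta\in\cK^*$, because this holds exactly when
\begin{equation}\label{eq:test}
 \theta_0+\ip{\theta'}v\ge\eps\norm{\theta'}.
\end{equation}
If \eqref{eq:test} fails, then $\ip\theta w<0$ for some $w\in\mathcal C(\{v\})$.

\paragraph{The outer distribution.}
The learner stores a convex set $O\supseteq\cK$, a vector $Y$, and a buffer $\Delta$. Initially $O=\R^n$, $Y=e_0$, and $\Delta=0$. With $\gamma$ the standard Gaussian measure, let
\[
 W=\log\int_Oe^{\ip Yz}\,\gamma(dz),\qquad
 \mu(dz)=e^{\ip Yz-W}\mathbf 1_O(z)\,\gamma(dz).
\]
The distribution $\mu$ is log-concave. Denote its mean by $m$ and its covariance by $\Sigma$, so that $0\prec\Sigma\preceq I$. Initially $W=1/2$ and $m=e_0$.

\paragraph{The inner distribution.}
The learner also stores a finite set $S\subseteq K$ and an anchor $p$ in the interior of $\cP=\mathcal C(S)$. Initially $S=\{0\}$ and $p=e_0$. Let
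\[
 V(z)=\log\int_{\cP^*}e^{-\ip\theta z}\,d\theta,\qquad
 \pi(d\theta)=e^{-\ip\theta p-V(p)}\mathbf 1_{\cP^*}(\theta)\,d\theta.
\]
The cone $\cP^*$ always contains $\{\theta:\theta_0\ge2\norm{\theta'}\}$. The value $V(z)$ is finite exactly when $z\in\inter\cP$. For such $z$, the ratio $\ip\theta z/\norm\theta$ is bounded away from zero on $\cP^*\setminus\{0\}$. For any other $z$, some nonzero $\theta\in\cP^*$ has $\ip\theta z\le0$, and translating a ball of $\cP^*$ along $\theta$ makes the integral infinite.

Let $\bar\theta$ and $\Gamma$ be the mean and covariance of the log-concave distribution $\pi$. Queries are taken from the ellipsoid
\[
 \cE=\{\bar\theta+\tfrac18\Gamma^{1/2}\xi:\norm\xi\le1\}.
\]
Differentiating $V(\lambda p)=V(p)-n\log\lambda$ at $\lambda=1$ gives $\ip{\bar\theta}p=n$ and $\norm p_\Gamma^2=n$. Hence
\begin{equation}\label{eq:height}
 \ip\theta p\le2n\qquad(\theta\in\cE).
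\end{equation}
Moreover, by \eqref{eq:lc},
\begin{equation}\label{eq:Vstep}
 V(p+h)-V(p)=\log\E_\pi e^{-\ip\theta h}\le-\ip{\bar\theta}h+\norm h_\Gamma^2
 \qquad(\norm h_\Gamma\le1/8).
\end{equation}
In particular, $p+h\in\inter\cP$ for every such $h$.

\paragraph{Certifying a neighborhood of the mean.}
Algorithm~\ref{alg:repair} enlarges $\cP$ or shrinks $O$ until $\cP$ contains a small ellipsoid around $m$. All moments are recomputed after every step. The condition on $\theta$ is open, so a measurable choice is obtained by taking the first suitable $\xi$ in a fixed dense sequence of the unit ball. We track the procedure with
\[
 \Phi=V(p)+2n\log(1+8\delta),\qquad\delta=\norm{p-m}_{\Sigma^{-1}}.
\]

\begin{algorithm}[htbp]
\caption{\textsc{Repair}}\label{alg:repair}
\While{true}{
 \uIf{some $\theta\in\cE$ satisfies $\norm\theta_\Sigma>8\ip\theta m$}{
  $v\gets\LOO_K(\theta')$\;
  \eIf{\eqref{eq:test} fails}{
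   $S\gets S\cup\{v\}$\tcp*{inner cut}
  }{
   $O\gets O\cap\{z:\ip\theta{z-m}\ge-\norm\theta_\Sigma/8\}$\tcp*{outer cut}
  }
 }
 \uElseIf{$p\ne m$}{
  $\lambda\gets\min\{1,1/(8\norm{m-p}_\Gamma)\}$; $p\gets p+\lambda(m-p)$\tcp*{move}
 }
 \Else{\Return\;}
}
\end{algorithm}

\begin{lemma}[Steps of the repair procedure]\label{lem:repair}
Every step of Algorithm~\ref{alg:repair} preserves $\cK\subseteq O$ and $p\in\inter\cP$. In addition:
\begin{enumerate}
\item[(i)] An inner cut lowers $\Phi$ by at least $1/4$.
\item[(ii)] An outer cut lowers $W$ by at least $1/4$, raises $\Phi$ by at most $11n$, and displaces $m$ by at most $2$ in Euclidean norm.
\item[(iii)] A move does not raise $\Phi$, and only finitely many moves occur in succession.
\item[(iv)] On return, $p=m$, and $m+h\in\inter\cP$ whenever $\norm h_{\Sigma^{-1}}\le4\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The enlarged cone contains a vector $w$ with $\ip\theta w<0$. Since $\theta\in\cE$, we have $\ip{\bar\theta}w<\norm w_\Gamma/8$. The new dual cone lies in the halfspace $\ip\cdot w\ge0$, which has $\pi$-measure at most $e^{-1/4}$ by \eqref{eq:lc}. Thus $V(p)$ falls by at least $1/4$, while $\delta$ is unchanged.

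(ii) Here $\theta\in\cK^*$, so every $z\in\cK$ satisfies $\ip\theta{z-m}\ge-\ip\theta m>-\norm\theta_\Sigma/8$ and is retained. By \eqref{eq:lc}, the retained $\mu$-mass lies in $[e^{-1},e^{-1/4}]$, which gives the decrease of $W$. Let $m^+$ and $\Sigma^+$ be the new moments. Inequality \eqref{eq:shift} gives
\[
 \norm{m^+-m}\le\norm{m^+-m}_{\Sigma^{-1}}\le\sqrt{e-1}<2.
\]
A marginal of $\mu$ with standard deviation $\sigma$ has density at most $1/\sigma$, so after the cut its density is at most $e/\sigma$. A density bounded by $b$ has variance at least $1/(12b^2)$. Therefore $\Sigma^+\succeq\Sigma/100$, and the new value of $\delta$ is at most $10(\delta+2)$. The factor $1+8\delta$ is multiplied by at most $161$, and $2n\log161<11n$. The value $V(p)$ is unchanged.

(iii) Since $\lambda\norm{m-p}_\Gamma\le1/8$, inequality \eqref{eq:Vstep} shows that the new anchor is interior and that $V(p)$ rises by at most
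\[
 \lambda\left(\ip{\bar\theta}{p-m}+\tfrac18\norm{p-m}_\Gamma\right)=\lambda\max_{\theta\in\cE}\ip\theta{p-m}.
\]
A move occurs only when $\norm\theta_\Sigma\le8\ip\theta m$ throughout $\cE$. For $\theta\in\cE$, the number $x=\ip\theta{p-m}$ therefore satisfies
\[
 x\le\delta\norm\theta_\Sigma\le8\delta\ip\theta m\le8\delta(2n-x),
\]
by \eqref{eq:height}. So $V(p)$ rises by at most $2n\lambda\cdot8\delta/(1+8\delta)$. Replacing $\delta$ by $(1-\lambda)\delta$ lowers $2n\log(1+8\delta)$ by at least the same amount.

Suppose that infinitely many moves occur in succession. Then $\cP$ and $m$ are fixed, $V(p)\le\Phi$ is bounded above, and the anchors converge along a segment. By Fatou's lemma, $V$ is finite at the limit, which is therefore interior. The covariance $\Gamma$ is continuous there, so the step sizes $\lambda$ are bounded away from zero. It follows that $p\to m$ and $\norm{m-p}_\Gamma\to0$. Eventually $\lambda=1$, after which $p=m$, a contradiction.

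(iv) On return, $p=m$, and \eqref{eq:height} gives $\norm\theta_\Sigma\le16n$ on $\cE$. Hence
\[
 \tfrac18\norm h_\Gamma\le\max_{\theta\in\cE}|\ip\theta h|\le16n\cdot4\rho=\tfrac1{64},
\]
and \eqref{eq:Vstep} applies.
\end{proof}

\paragraph{Playing between repairs.}
Adding $\Delta$ to $Y$ would move the mean to $m+\Sigma\Delta$ to first order. Algorithm~\ref{alg:online} uses $m+4\Sigma\Delta$ instead. This point is the gradient in $\Delta$ of the potential
\[
 U=W+\ip m\Delta+2\norm\Delta_\Sigma^2.
\]
Every round starts with $\norm\Delta_\Sigma<\rho$. By Lemma~\ref{lem:repair}(iv), the point $m+4\Sigma\Delta$ is then in $\inter\cP$. The action $x_t$ is thus well defined, feasible, and within $\eps$ of $y_t$. Since $\norm{y_t}\le2$, we also have $\norm{a_t}\le\alpha$.

\begin{algorithm}[htbp]
\caption{Online optimization with rare repairs}\label{alg:online}
Initialize $O,Y,\Delta,S,p$ as above and run \textsc{Repair}\;
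\For{$t=1,\ldots,T$}{
 Write $m+4\Sigma\Delta=\tau_t(1,y_t)$ with $\tau_t>0$\;
 Play the point $x_t$ of $\conv S$ nearest to $y_t$, and obtain $g_t\in\partial f_t(x_t)$\;
 $a_t\gets\frac\alpha3(\ip{g_t}{y_t},-g_t)$; $\Delta\gets\Delta+a_t$\;
 \If{$\norm\Delta_\Sigma\ge\rho$}{
  $Y\gets Y+\Delta$; $\Delta\gets0$\tcp*{flush}
  Run \textsc{Repair}\;
 }
}
\end{algorithm}

The \emph{size} of a flush is the value of $\norm\Delta_\Sigma$ just before it. At all times $\norm\Delta_\Sigma\le\rho+\alpha\le1/8$, so \eqref{eq:lc} yields
\begin{equation}\label{eq:Udominates}
 \log\int_Oe^{\ip{Y+\Delta}z}\,\gamma(dz)\le W+\ip m\Delta+\norm\Delta_\Sigma^2=U-\norm\Delta_\Sigma^2.
\end{equation}

\begin{lemma}[Rounds and flushes]\label{lem:flush}
Adding $a_t$ to the buffer raises $U$ by at most $2\alpha^2$ and leaves $\Phi$ unchanged. A flush of size $s$ lowers $U$ by at least $s^2$, raises $\Phi$ by at most $32ns$, and displaces $m$ by at most $2s$ in Euclidean norm.
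\end{lemma}
\begin{proof}
The vector $a_t$ is orthogonal to $(1,y_t)$. Adding it therefore changes $U$ by
\[
 \ip{m+4\Sigma\Delta}{a_t}+2\norm{a_t}_\Sigma^2=2\norm{a_t}_\Sigma^2\le2\alpha^2.
\]
The potential $\Phi$ does not depend on the buffer. After a flush, $U$ equals the left side of \eqref{eq:Udominates}, which proves the stated decrease.

Let $\mu^+,m^+,\Sigma^+$ describe the distribution after the flush, and put $X=\ip\Delta{z-m}/s$. Then $d\mu/d\mu^+=e^{-sX}\E_\mu e^{sX}$. Applying \eqref{eq:shift} with $\nu=\mu^+$ gives
\[
 \norm{m-m^+}^2_{(\Sigma^+)^{-1}}\le\E_\mu e^{-sX}\,\E_\mu e^{sX}-1\le(1+s^2)^2-1\le4s^2.
\]
Before the flush $p=m$, so $\delta$ rises from zero to at most $2s$, and $\Phi$ rises by at most $32ns$. The Euclidean bound follows from $\Sigma^+\preceq I$.
\end{proof}

\begin{proposition}[Regret and number of calls]\label{prop:cone}
If $T^{-1/2}\le\eps\le1$ and $\eps^2\Lambda\le1$, then Algorithm~\ref{alg:online} completes every round and has $\Reg_T\le241\eps T$ on every loss sequence. It makes at most
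\[
 Cn\min\{\sqrt\Lambda/\eps,\ n\Lambda\}
\]
oracle calls in total.
\end{proposition}
\begin{proof}
Consider the state after any finite number of steps. Let $J_{\rm in}$ and $J_{\rm out}$ count the inner and outer cuts so far, and let $s_1,s_2,\ldots$ be the sizes of the flushes so far.

\emph{The range of $U$.}
During a repair $\Delta=0$, so $U=W$, and only outer cuts change it. Lemmas~\ref{lem:repair} and~\ref{lem:flush} and \eqref{eq:alpha} give
\begin{equation}\label{eq:Uupper}
 U+\sum_is_i^2+\frac{J_{\rm out}}4\le\frac12+2T\alpha^2\le\Lambda.
\end{equation}
For a lower bound, fix $u\in K$ and $\tau>0$, and put $r=\eps\tau/3$. If $\norm\xi\le r$, then $\tau(1,u)+\xi=(\tau+\xi_0)(1,y)$ with
\[
 \norm{y-u}=\frac{\norm{\xi'-\xi_0u}}{\tau+\xi_0}\le\frac{2r}{\tau-r}\le\eps.
\]
Thus $\cK$, and hence $O$, contains the cube of side $2r/\sqrt n$ centered at $\tau(1,u)$. On this cube $\norm z\le2\tau$, so the density of $\gamma$ is at least $(2\pi)^{-n/2}e^{-2\tau^2}$. Restrict the integral in \eqref{eq:Udominates} to the cube and apply Jensen's inequality. Since $Y+\Delta=e_0+\sum_ta_t$, with the sum over the rounds played, we obtain
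\begin{equation}\label{eq:Ulower}
 U\ge\frac{\tau\alpha}3\sum_t\ip{g_t}{y_t-u}-2\tau^2-n\log\frac{4\sqrt n}{\eps\tau}.
\end{equation}
Take $\tau=\eps\sqrt\Lambda\le1$. As $\norm{y_t-u}\le2$ and $\Lambda\ge n\ge3$, this gives
\[
 U\ge-\Lambda/16-2-n\log(4/\eps^2)\ge-3\Lambda.
\]
By \eqref{eq:Uupper}, $\sum_is_i^2+J_{\rm out}/4\le4\Lambda$. Each $s_i$ is at least $\rho$ and at most $\alpha$ times the number of rounds in its buffer. Consequently
\begin{equation}\label{eq:path}
 J_{\rm out}\le16\Lambda,\qquad
 \ell:=\sum_is_i\le\min\left\{\frac{\sqrt\Lambda}{16\eps},\frac{4\Lambda}\rho\right\}.
\end{equation}

\emph{The range of $\Phi$.}
Every mean so far has norm at most $1+2J_{\rm out}+2\ell\le34/\eps^2$, using $\Lambda\le\eps^{-2}$. The anchor is a convex combination of these means, so $0<p_0\le34/\eps^2$. Let $\omega_d$ be the volume of the unit ball in $\R^d$. Initially $\cP^*=\{\theta_0\ge\eps\norm{\theta'}\}$ and $\delta=0$, so the initial value of $\Phi$ is $\log(d!\,\omega_d\eps^{-d})$. At any later time, symmetry in $\theta'$ gives
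\[
 e^{\Phi}\ge\int_{\theta_0\ge2\norm{\theta'}}e^{-\ip\theta p}\,d\theta
 \ge\int_{\theta_0\ge2\norm{\theta'}}e^{-\theta_0p_0}\,d\theta
 =d!\,\omega_d2^{-d}p_0^{-n}.
\]
Hence $\Phi$ lies at most $n\log(68/\eps^3)\le5\Lambda$ below its initial value.

\emph{Counting the calls.}
Summing the changes of $\Phi$ in the two lemmas yields
\[
 J_{\rm in}/4\le5\Lambda+11nJ_{\rm out}+32n\ell.
\]
Every call produces a cut. By \eqref{eq:path} and $\Lambda\le\sqrt\Lambda/\eps$, the number $J_{\rm in}+J_{\rm out}$ satisfies the claimed bound. This holds after any finite number of steps. Together with Lemma~\ref{lem:repair}(iii), it shows that every repair terminates.

\emph{Regret.}
After round $T$, combine \eqref{eq:Uupper} with \eqref{eq:Ulower} at $\tau=\sqrt\Lambda$. Since $n\log(4/\eps)\le2\Lambda$,
\[
 \sum_{t=1}^T\ip{g_t}{y_t-u}\le\frac{15\sqrt\Lambda}\alpha=240\eps T\qquad(u\in K).
\]
Convexity gives $f_t(x_t)-f_t(u)\le\ip{g_t}{y_t-u}+\eps$, which finishes the proof.
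\end{proof}

\paragraph{The total-budget specialization.}
We claim that, for every $\eps\in[T^{-1/2},1]$, regret $241\eps T$ is attainable with at most
\begin{equation}\label{eq:calls}
 N(\eps)=C_1\min\{\eps^{-4},\ (dL)^{3/2}/\eps,\ d^3L\}
\end{equation}
calls, for a universal $C_1\ge1$. Lemma~\ref{lem:known}(a) achieves this regret with $\lfloor\eps^{-4}\rfloor$ calls. If $\eps^2\Lambda\le1$, Proposition~\ref{prop:cone} supplies the other two terms. If $\eps^2\Lambda>1$, the first term is already the smallest up to a constant. Indeed, $\eps^{-4}<\Lambda^{3/2}/\eps$. Also $L^2\le\eps^{-2}<nL$ gives $L<n$, whence $\eps^{-4}<n^2L^2<n^3L$.

Now let the total budget be $Q\ge1$, and put $q=Q+1$ and $c_0=1/(2C_1)$. For a large enough $C$, each of the values
\[
 Cq^{-1/4},\qquad C(d\log(eq))^{3/2}/q,\qquad e^{1-c_0q/d^3}
\]
either exceeds one or is an $\eps$ with $N(\eps)\le q/2\le Q$. Use the smallest of them, raised to $T^{-1/2}$ if necessary, which only decreases $N$. If it exceeds one, or if $Q=0$, play the origin throughout at regret at most $T$. The factor $\log(eq)$ can be replaced by $\log d$: it is $O(\log d)$ when $q\le d^6$, and otherwise $e^{-c_0q/d^3}\le e^{-c_0\sqrt q}\le C/q$. We have obtained a deterministic learner with at most $Q$ calls and
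\begin{equation}\label{eq:total}
 \Reg_T\le C\bigl(\sqrt T+T\varphi(Q+1)\bigr),\qquad
 \varphi(x)=\min\left\{x^{-1/4},\frac{(d\log d)^{3/2}}x,e^{-c_0x/d^3}\right\}.
\end{equation}

\paragraph{Scheduling under a strict cap.}
We use \eqref{eq:total} in the following form. For real $\tau,N>0$, there is a deterministic learner $\mathsf A(\tau,N)$ that makes at most $N$ calls, none before its first action, and has regret at most $C(\sqrt\tau+\tau\varphi(N))$ on every sequence of at most $\tau$ rounds. For $\tau\ge1$, it plays the origin once, at a cost of at most $1\le\sqrt\tau$, and then runs the learner of \eqref{eq:total} with horizon $\lfloor\tau\rfloor$ and budget $\lfloor N\rfloor$. Shorter sequences are covered by padding with zero losses. For $\tau<1$ the statement is vacuous.

\begin{proposition}[Cascade of learners]\label{prop:cascade}
Let $B<\infty$ and $q=1+\min\{Q,BT\}\ge2$. Some deterministic learner admissible for $(Q,B)$ satisfies, on every loss sequence,
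\[
 \Reg_T\le C\left(\sqrt T+T\varphi(q/4)+\frac{\min\{q^{3/4},d^{3/2}\log^{5/2}d\}}B\right).
\]
\end{proposition}
\begin{proof}
Put $b=\lceil B/2\rceil$ and
\[
 N_i=2^{-i-1}(q-1)\quad(i\ge0),\qquad T_0=T,\qquad T_i=N_{i-1}/b\quad(i\ge1).
\]
Level $i$ is a copy of $\mathsf A(T_i,N_i)$ that sees only the rounds it serves. The calls it needs between two of its actions form a batch. A level is \emph{busy} while it has an unfinished batch, so a level that has not yet served is not busy.

Each round is served by the smallest level $i$ that is not busy. After the feedback, level $i$ makes up to $B-b$ calls of its new batch. If $i\ge1$, level $i-1$ makes up to $b$ calls of its pending batch. Each uses its full share unless its batch ends, and no other calls are made. This respects the cap $B$, and the total is at most $\sum_iN_i\le Q$.

We check by induction that level $i$ serves at most $T_i$ rounds. This is clear for $i=0$. For $i\ge1$, every round served by level $i$ advances a batch of level $i-1$. A batch of $j$ calls is offered $B-b\ge b-1$ calls when it is created, so it accounts for at most $\lceil(j-b+1)_+/b\rceil=\lfloor j/b\rfloor$ such rounds. Summing over batches gives at most $N_{i-1}/b=T_i$ rounds.

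The regret against a fixed comparator is the sum of the regrets of the levels against it. Level zero contributes at most $C(\sqrt T+T\varphi(q/4))$. For $i\ge1$ we have $T_i\le4N_i/B\le2^{1-i}T$, so the remaining levels contribute at most
\[
 C\sqrt T+\frac CB\sum_{i\ge1}N_i\varphi(N_i).
\]
The sum is at most $\sum_iN_i^{3/4}\le Cq^{3/4}$. For the other bound, split it by the size of $N_i$. The terms with $N_i\le1$ total at most $2$. There are $O(\log d)$ terms with $1<N_i\le d^6$, each at most $(d\log d)^{3/2}$. Each term with $N_i>d^6$ is at most $N_ie^{-c_0\sqrt{N_i}}\le C/N_i$, and these total $O(1)$.
\end{proof}

\subsection{Lower bound: nested scales and short-lived replies}\label{sec:lower}
The construction uses $k$ planes, $h$ scales in each plane, and a shared simplex with $k$ vertices. The body and the oracle are deterministic. Only the losses are random.

\begin{proposition}[Multiscale lower bound]\label{prop:lower}
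Let $k,h\ge1$ be integers with $3k-1\le d$, $kh\le T$, and $240Q\le k^2h$. Then
\[
 \cR_d(T,Q,\infty)\ge\frac T{768\sqrt k\,36^h}.
\]
\end{proposition}
\begin{proof}
\emph{Binary words on a parabola.}
Let $\Pi=\{(a,b):a^2\le b\le1\}$. For a binary word $\omega$ of length $1\le i\le h$, define
\[
 \chi(\omega)=\sum_{r=1}^i\omega_r6^{-r}\in[0,1/5],\qquad
 \psi_\omega(a,b)=\frac{25}{16}\,36^i\bigl(b-2a\chi(\omega)+\chi(\omega)^2\bigr).
\]
The function $\psi_\omega$ is affine, with gradient norm at most $2\cdot36^h$. On $\Pi$ it is at least $\frac{25}{16}36^i(a-\chi(\omega))^2$, with equality when $b=a^2$.

Represent a word $\eta$ of length $h$ by the point $\xi(\eta)=(\chi(\eta),\chi(\eta)^2)$. If $\eta$ extends $\omega$, then $|\chi(\eta)-\chi(\omega)|\le6^{-i}/5$. Otherwise the words first differ at some position $r\le i$, and $|\chi(\eta)-\chi(\omega)|\ge6^{-r}-6^{-r}/5\ge4\cdot6^{-i}/5$. Therefore
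\begin{equation}\label{eq:code}
 \psi_\omega(\xi(\eta))\
 \begin{cases}
 =0&\text{if }\eta=\omega,\\
 \le1/16&\text{if $\eta$ extends $\omega$},\\
 \ge1&\text{if $\eta$ does not extend $\omega$}.
 \end{cases}
\end{equation}

\emph{The body.}
Identify $\R^d$ isometrically with the affine space of points
\[
 x=(\xi_1/\sqrt k,\ldots,\xi_k/\sqrt k,\,w,\,\zeta),\qquad
 \xi_l\in\R^2,\quad w\in\R^k,\quad\textstyle\sum_rw_r=1,\quad\zeta\in\R^{d-3k+1}.
\]
Let $\mathcal A$ be the convex region where all $\xi_l\in\Pi$, $w\ge0$, and $\norm\zeta\le1$. Its squared diameter is at most $5+2+4<16$. For a string $\eta=(\eta^1,\ldots,\eta^k)$ of $k$ words of length $h$ and a label $r\le k$, the \emph{code vertex} $v(\eta,r)$ has $\xi_l=\xi(\eta^l)$, $w=e_r$, and $\zeta=0$.

Choose a full-dimensional simplex $Z\subset\mathcal A$ on which the first coordinate of every $\xi_l$ is at most $-1/2$, and supply a ball $K_0\subset Z$. Every $\psi_\omega(\xi_l)$ is at least one on $Z$. Let $K$ be the convex hull of the code vertices and the vertices of $Z$. Order these points and let the oracle return the first minimizer.

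\emph{Losses and common minimizer.}
Draw $\sigma\in\{0,1\}^{kh}$ uniformly. There are $kh$ phases of $\lfloor T/(kh)\rfloor$ rounds each, followed by zero losses. For phase $s$, let $j=\lceil s/h\rceil$ and cut the first $s$ bits of $\sigma$ into consecutive words $\sigma_s^1,\ldots,\sigma_s^j$, all of length $h$ except possibly the last. The loss throughout the phase is
\[
 f^{(s)}(x)=\left(F_s(x)+\sqrt k\,\norm{w-\mathbf 1/k}-\frac1{16}\right)_+,\qquad
 F_s(x)=\sum_{l=1}^j\frac{\psi_{\sigma_s^l}(\xi_l)}{j-l+1}.
\]
The function $F_s$ is affine, nonnegative on $\mathcal A$, and at least one on $Z$. The planes are orthogonal, so the convex function $f^{(s)}$ has Lipschitz constant at most
\[
 2\sqrt k\,36^h\Bigl(\sum_{l\ge1}l^{-2}\Bigr)^{1/2}+\sqrt k\le3\sqrt k\,36^h.
\]
All losses are nonnegative. By \eqref{eq:code}, they all vanish at $\frac1k\sum_rv(\sigma,r)\in K$. The regret is therefore the learner's total loss.

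\emph{A good action needs many useful replies.}
Call a reply $v$ \emph{useful in phase $s$} if it arrives before the last action of that phase and $F_s(v)<1/4$. Such a reply is a code vertex. Let $M_s$ be the number of calls whose replies are useful in phase $s$.

Suppose that an action $x$ of phase $s$ has $f^{(s)}(x)\le1/16$. Then $F_s(x)\le1/8$ and $\norm w\le9/(8\sqrt k)$. By Lemma~\ref{lem:known}(b), almost surely $x$ is a convex combination of earlier replies and a point of $K_0$. Markov's inequality shows that useful replies carry weight at least $1/2$ in this combination. Thus the nonnegative vector $w$ has mass at least $1/2$ on at most $M_s$ coordinates, and $\norm w\ge1/(2\sqrt{M_s})$. It follows that
\begin{equation}\label{eq:many}
 M_s\ge16k/81>k/6.
\end{equation}

\emph{The lifetime of one reply.}
Fix the index of a call. Condition on the seed and on the event that this call occurs when the losses seen so far involve exactly $s_0$ bits, together with the values of those bits. The body and oracle do not depend on $\sigma$. Hence the reply is now fixed, while the remaining bits are independent and uniform. We may assume that the reply is a code vertex $v(\eta,r)$. It can be useful only in phases $s\ge s_0$.

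For $s>s_0$, call the bits $s_0+1,\ldots,s$ fresh, and let $\nu$ be the number of words they meet. Say that word $l$ disagrees if $\eta^l$ does not extend $\sigma_s^l$. By \eqref{eq:code}, a disagreeing word adds at least $1/(j-l+1)$ to $F_s(v)$. Usefulness therefore requires no disagreement in the last two words, and fewer than $\nu/4$ disagreements in the last $\nu$ words.

If $\nu\le2$, all fresh bits must match $\eta$, which has probability $2^{-(s-s_0)}$. If $\nu\ge3$, the next-to-last word consists of $h$ fresh bits, so the probability is at most $2^{-h}$. Also, each of the last $\nu$ words independently contains a mismatched fresh bit with probability at least $1/2$. Hoeffding's inequality then bounds the probability of usefulness by $e^{-\nu/8}$. The geometric mean of the two bounds is $2^{-h/2}e^{-\nu/16}$. At most $h$ phases share a value of $\nu$, and $h2^{-h/2}<1.1$. The expected number of phases in which the reply is useful is consequently at most
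\[
 1+\sum_{i\ge1}2^{-i}+h2^{-h/2}\sum_{\nu\ge3}e^{-\nu/16}\le2+1.1\cdot16<20.
\]

\emph{Summing over phases.}
Summing over calls gives $\E\sum_sM_s\le20Q$. The expected number of phases satisfying \eqref{eq:many} is thus at most $120Q/k\le kh/2$. In every other phase, each action has loss greater than $1/16$. Hence
\[
 \E\Reg_T\ge\frac{kh}2\cdot\frac T{2kh}\cdot\frac1{16}=\frac T{64}.
\]
For each learner, some fixed $\sigma$ gives at least this expectation over the seed alone. Dividing by $G=3\sqrt k\,36^h$ and $D=4$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is \eqref{eq:total} when $B=\infty$ or $q=1$, and Proposition~\ref{prop:cascade} otherwise.

For the lower bound, it suffices to obtain each of the three terms separately. On a ball of diameter $D$, the losses $\sigma_tG\ip{e_1}x$ with independent uniform signs give expected regret $\frac{GD}2\E|\sum_t\sigma_t|\ge GD\sqrt T/4$. This is the first term.

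For the second, an admissible learner makes fewer than $q$ calls. Choose
\[
 k=\min\{\lfloor(d+1)/3\rfloor,\lceil16\sqrt q\rceil\},\qquad h=\lceil240q/k^2\rceil.
\]
Then $k\le17\sqrt q$. Either $h=1$ or $k=\lfloor(d+1)/3\rfloor\ge d/4$, so $h\le1+3840q/d^2$. Therefore
\[
 \frac T{\sqrt k\,36^h}\ge c\,Tq^{-1/4}e^{-Cq/d^2}.
\]
If $kh\le T$, apply Proposition~\ref{prop:lower}. If $kh>T$, the left side is at most $\sqrt{Th}/36^h\le\sqrt T$, and the first term suffices.

For the third, let $B<\infty$. If $q\le d^2$, it follows from the second term and $q^{3/4}/B\le2Tq^{-1/4}$. If $B>d^2$, it is at most one and follows from the first term. In the remaining case $B\le d^2\le BT$, so $T'=\lfloor d^2/B\rfloor$ lies between $1$ and $T$. The learner makes at most $d^2$ calls during the first $T'$ rounds. Apply the second term with horizon $T'$ and total budget $d^2$, and use zero losses afterward. The regret is at least $cT'/\sqrt d\ge c\,d^{3/2}/(2B)$.
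\end{proof}

\subsection{Consequences and recovery of previous rates}\label{sec:consequences}
When only the per-round cap is imposed, the two sides of Theorem~\ref{thm:main} agree up to a power of $\log d$ for all parameter values.

\begin{corollary}[Strict per-round budget]\label{cor:strict}
For all integers $d\ge2$ and $T,B\ge1$,
\begin{align*}
 c\left(\sqrt T+\min\left\{\frac{T^{3/4}}{B^{1/4}},\frac{d^{3/2}}B\right\}\right)
 &\le\cR_d(T,BT,B)\\
 &\le C\left(\sqrt T+\min\left\{\frac{T^{3/4}}{B^{1/4}},\frac{d^{3/2}\log^{5/2}d}B\right\}\right).
\end{align*}
\end{corollary}
\begin{proof}
Here $BT\le q\le2BT$, so $q^{3/4}/B$ has order $T^{3/4}B^{-1/4}$. The middle term of \eqref{eq:upper} is at most $\min\{T^{3/4}B^{-1/4},(d\log d)^{3/2}/B\}$.
\end{proof}

\begin{remark}[One call per round]
Up to logarithmic factors in $d$, the minimax regret at $B=1$ grows as $T^{3/4}$ until $T=d^2$, stays at $d^{3/2}$ until $T=d^3$, and grows as $\sqrt T$ afterward. At $T=d^2$, linear losses admit expected regret $O(d^{1/4}\sqrt T)=O(T^{5/8})$ \citep{abernethy2014}. In a given dimension, convex losses can thus be polynomially harder than linear ones, although the two classes have the same dimension-free rate \citep{weibel2026}.
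\end{remark}

\begin{corollary}[Total budget for $\sqrt T$ regret]\label{cor:total}
A total budget $Q=\lceil Cd^3\log(eT)\rceil$ suffices for
\[
 \cR_d(T,Q,B)=O\bigl(\sqrt T+d^{3/2}(\log d)^{5/2}/B\bigr)\qquad(1\le B\le\infty).
\]
Conversely, $\cR_d(T,Q,\infty)\le C_0\sqrt T$ implies
\[
 Q+1\ge c\,d^2\log\frac{cT}{C_0^2d}.
\]
For each fixed $d\ge2$ and every cap $B$, the total budget needed for regret $O(GD\sqrt T)$ therefore has order $\log T$.
\end{corollary}
\begin{proof}
If $Q\le BT$, the exponential entry makes the middle term of \eqref{eq:upper} at most $\sqrt T$. Otherwise that term is at most $(d\log d)^{3/2}/B$. For the converse, $q\le d^2e^{q/d^2}$ and \eqref{eq:lower} give $C_0\sqrt T\ge cTd^{-1/2}e^{-Cq/d^2}$. Taking logarithms proves the claim.
\end{proof}

\begin{corollary}[Dimension threshold for the fourth-root law]\label{cor:critical}
If $d\ge\max\{2,\sqrt q\}$, then $\cR_d(T,Q,B)=\Theta(\Psi(T,q))$. For every $d\ge2$,
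\[
 \cR_d(T,Q,B)\le C\left(\sqrt T+\frac T{q^{1/4}}\left(\frac{d\log^{5/3}d}{\sqrt q}\right)^{3/2}\right).
\]
\end{corollary}
\begin{proof}
Both upper bounds follow from \eqref{eq:upper} and $1/B\le2T/q$. When $q\le d^2$, the exponential factor in \eqref{eq:lower} is bounded below by a constant.
\end{proof}
The first statement recovers the joint-budget theorem of \citet{aggarwal2026} up to constants and removes the logarithmic factor from its dimension. The second shows that the dimension cannot be reduced much further.

\section{Conclusion}\label{sec:conclusion}
In dimension $d$, replacing projections by $B$ linear minimizations per round adds at most $\widetilde O(GD\,d^{3/2}/B)$ to the $O(GD\sqrt T)$ regret bound, and the resulting rate is minimax up to a power of $\log d$. A total budget logarithmic in the horizon is both sufficient and necessary in every fixed dimension $d\ge2$. Three questions remain: whether the coefficient of $\log T$ is $d^2$, $d^3$, or an intermediate power; whether the factor $\log^{5/2}d$ can be removed; and whether the same oracle counts are attainable with polynomial running time.

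\end{document}
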